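# Sliding on Many Constraints with Estimated Gradients: Safety, Uniqueness, and an Exponentially Small Zeno Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate the gradient estimates of a switched model-free optimization algorithm must be when it slides on $m$ constraints. We study ideal (Krasovskii) solutions in compact sets, for analytic data and linearly independent active gradients. The estimation error is measured relative to the smallest singular value of these gradients. Any error below $1$ preserves finite-time feasibility, invariance of the feasible set, and uniqueness of solutions. In contrast, $\Theta(m)$ bits of accuracy are necessary in the worst case, and sufficient, to exclude *Zeno behavior*, i.e., infinitely many changes of the active set in finite time. Errors below $2^{1-m}$ guarantee an average dwell time. For each $\varrho\in(1,\sqrt2)$ and all large $m$, errors of order $\varrho^{-m}$ can produce Zeno solutions in strongly convex quadratic programs whose condition numbers are bounded independently of $m$. For three constraints the threshold is exactly $\sqrt3/2$. When all $m$ gradients are independent, a decoupling matrix computed from the estimates raises the tolerated error to $1/(1+2\sqrt m)$.

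**Keywords:** Model-Free Optimization, Sliding Modes, Zeno Behavior, Oblique Reflection

## 1. Introduction

This paper considers switched optimization algorithms in which the constraints are measured but their gradients are only estimated. Such an algorithm descends the cost at feasible points and descends a violated constraint elsewhere. The idea goes back to Polyak (1967) and was developed in continuous time by Gerard et al. (2009). Galarza-Jimenez et al. (2022) made it model-free by supplying the switch with extremum seeking estimates. They treated one convex constraint, and identified chattering along the boundary as the price of the switch. Other approaches to safe extremum seeking use safety filters (Williams et al., 2024) or logarithmic barriers (Wang et al., 2026).

With several constraints a second kind of chattering can appear. The ideal sliding motion, in which the fast switching across each boundary has already been averaged out, may itself change its active set infinitely often in finite time. This obstructs methods that locate each change, such as that of Pozharskiy et al. (2024). Theorems excluding Zeno behavior were given by Sussmann (1982), Shen and Pang (2005), Camlibel et al. (2006), Han and Pang (2010), and Shen (2014), mainly for velocities that are continuous in the state. Here the velocity jumps. Moreover, estimation errors make the state rebound from the boundary in *oblique* directions. Uniqueness for such systems is known under symmetry (Stewart, 2008), under weak coupling or related geometric conditions (Harrison and Reiman, 1981; Dupuis and Ishii, 1991), and among piecewise analytic solutions (Heemels et al., 2000). Strongly oblique directions are known to generate spirals in three dimensions (Bernard and El Kharroubi, 1991). We are not aware of earlier results that locate the onset of these spirals as the number of constraints grows.

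In this paper, we show that there are two very different thresholds, for analytic data with independent active gradients. Safety and uniqueness tolerate any relative error below $1$, for every $m$. The absence of Zeno behavior tolerates only errors of size $2^{-\Theta(m)}$, even for well-conditioned quadratic programs. The positive results follow from a criterion that turns acyclicity of a finite pivoting graph into a uniform bound on the switches of a nonlinear system. The negative result uses a binary counter built from $m$ linear constraints, which an exponentially small error drives around a closed cycle. The criterion also gives a remedy: if all $m$ gradients are independent, decoupling the estimates makes $O(\log m)$ bits sufficient.

Sections 2 and 3 contain the preliminaries and the problem formulation. The results are stated in Section 4 and proved in Section 5. Section 6 gives closed-form examples, and Section 7 concludes.

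## 2. Preliminaries

We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_1$ for the $\ell_1$ norm, $\sigma_{\min}$ for the smallest singular value, and $[m]:=\{1,\dots,m\}$. The Lie derivative of $h$ along $X$ is $L_Xh:=Dh\,X$. A square matrix $R$, not necessarily symmetric, is *positive definite* if $\langle w,Rw\rangle\ge\gamma|w|^2$ for some $\gamma>0$ and all $w$. Its principal submatrix on $J$ is $R_J$. We often use that an absolutely continuous function has zero derivative almost everywhere (a.e.) on its zero set.

Let $R\in\mathbb R^{m\times m}$ be positive definite and $b\in\mathbb R^m$. For each $J\subset[m]$ there is a unique $u^J\ge0$, supported in $J$, such that $v^J:=Ru^J-b$ satisfies $v^J_i\ge0$ and $u^J_iv^J_i=0$ for all $i\in J$ (Cottle et al., 1992, Ch. 3). By uniqueness,

$$\operatorname{supp}u^J\subset J'\subset J\quad\Longrightarrow\quad u^{J'}=u^J. \tag{1}$$

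The *pivot graph* of $(R,b)$ has the distinct vectors $u^J$ as its vertices. It has an edge from a vertex $u$ to $u^J$ whenever $\operatorname{supp}u\subset J$ and $u\ne u^J$. We call $R$ *acyclic* if, for every $b$, this graph has no directed cycle. The graph is a variant of the digraph of Stickney and Watson (1978).

## 3. Problem Formulation

Consider the problem

$$\min_{z\in\mathbb R^n}\ \phi(z,\theta)\quad\text{s.t.}\quad c_i(z)\le0,\quad i\in[m]. \tag{2}$$

The controller measures the values $c_i(z)$. It holds an estimate $\xi_0(x)$ of $\nabla_z\phi$ and estimates $\xi_i(x)$ of $\nabla c_i$. Here $x=(z,\zeta)$ belongs to an open set $U$. The auxiliary state $\zeta$ collects the parameter $\theta$ and any filter states, and it obeys $\dot\zeta=\Gamma(x)$.

**Assumption 1** *The functions $c_1,\dots,c_m$, $\xi_0,\dots,\xi_m$, and $\Gamma$ are real analytic.* □

Set $c_0:=0$ and $\bar c:=\max_{0\le i\le m}c_i$, so that $z$ is feasible exactly when $\bar c(z)=0$. The *mode* at $z$ is $\mathcal M(z):=\{i:c_i(z)=\bar c(z)\}$, and the *active set* is $J(z):=\mathcal M(z)\setminus\{0\}$. Let $G$ and $\Xi$ have columns $\nabla c_i$ and $\xi_i$, $i\in[m]$, and let $G_J,\Xi_J$ retain the columns in $J$. The *relative error* is

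$$\eta(x):=\frac{|\Xi_J-G_J|}{\sigma_{\min}(G_J)},\qquad J=J(z). \tag{3}$$

We set $\eta=0$ if $J$ is empty, and $\eta=\infty$ if the columns of $G_J$ are dependent. Thus every bound on $\eta$ includes linear independence of the active gradients.

For a trajectory on an interval $I$, let $\mathcal N(x,I)$ be the least number of intervals into which $I$ can be cut so that the mode is constant on the interior of each. A trajectory on a compact interval is *Zeno* if no finite number suffices.

## 4. Algorithm and Main Results

The algorithm follows $-\xi_0$ at feasible points, and follows $-\xi_i$ for a most violated constraint otherwise. Its ideal solutions are the absolutely continuous solutions of

$$\dot z\in-\operatorname{con}\{\xi_i(x):i\in\mathcal M(z)\},\qquad\dot\zeta=\Gamma(x), \tag{4}$$

which is the Krasovskii regularization of this rule when the active gradients are independent. Solutions exist locally from every initial state (Filippov, 1988). For $m=1$, system (4) contains the model-based and the averaged dynamics of Galarza-Jimenez et al. (2022), when their data are analytic.

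**Theorem 1** *Suppose Assumption 1 holds, and $\eta<1$ on a compact set $K\subset U$. Then there is $\nu>0$ such that every solution $x:[0,T]\to K$ of (4) has the following properties.*

*(a) $\bar c(z(t))\le\max\{0,\bar c(z(0))-\nu t\}$ for all $t\in[0,T]$.*

*(b) It is the only solution $[0,T]\to K$ with its initial state.*

*(c) For each $t_0\in[0,T)$, the mode is constant on some interval $(t_0,t_0+\delta)$.* □

The bound $\eta<1$ cannot be improved (Example 1). Property (c) still allows mode changes to accumulate before a given time. To exclude this, define

$$\underline\eta_1=\underline\eta_2:=1,\qquad\underline\eta_m:=\sin\frac{\pi}{2^m-m-2}\quad(m\ge3).$$

Note that $\underline\eta_m\ge2^{1-m}$.

**Theorem 2** *Suppose Assumption 1 holds, and $\eta<\underline\eta_m$ on a compact set $K\subset U$. Then there is $N_0$ such that every solution $x:[0,T]\to K$ of (4) satisfies $\mathcal N(x,[0,T])\le N_0(1+T)$.* □

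This is an average dwell-time bound in the sense of Hespanha and Morse (1999). The next theorem shows that an exponentially small tolerance is unavoidable. It concerns the problem

$$\min_{z\in\mathbb R^m}\ \tfrac12|z+q|^2\quad\text{s.t.}\quad G^\top z\le0, \tag{5}$$

with the exact cost gradient $\xi_0=z+q$, a constant matrix $\Xi$, and no auxiliary state.

**Theorem 3** *For each $\varrho\in(1,\sqrt2)$ there are $C$ and $m_0$ with the following property. For every $m\ge m_0$ there are $q\in\mathbb R^m$ and invertible $G,\Xi\in\mathbb R^{m\times m}$ such that*

$$|G|\le C\,\sigma_{\min}(G),\qquad|\Xi-G|\le C\varrho^{-m}\sigma_{\min}(G),$$

*and algorithm (4) for problem (5) has a feasible Zeno solution.* □

Let $\eta_m^*$ be the supremum of all $\bar\eta\in(0,1]$ such that no system (4) with $m$ constraints satisfying Assumption 1 has a Zeno solution along which $\eta<\bar\eta$. Theorems 2 and 3, together with Example 2, give the following.

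**Corollary 4** *We have $\eta_1^*=\eta_2^*=1$ and $\eta_3^*=\sqrt3/2$. As $m\to\infty$,*

$$m/2-o(m)\ \le\ \log_2(1/\eta_m^*)\ \le\ m-1. \qquad\square$$

This fragility can be removed without further measurements. In the spirit of decoupling in sliding mode control (Utkin, 1992), define

$$Q:=\Xi(\Xi^\top\Xi)^{-2}\Xi^\top+I-\Xi(\Xi^\top\Xi)^{-1}\Xi^\top .$$

The *decoupled algorithm* is (4) with each $\xi_i$, $0\le i\le m$, replaced by $Q\xi_i$. Since $Q$ is positive definite, both algorithms have the same equilibria.

**Theorem 5** *Suppose Assumption 1 holds. Suppose that, on a compact set $K\subset U$, all $m$ columns of $G$ are independent and*

$$|\Xi-G|<\frac{\sigma_{\min}(G)}{1+2\sqrt m}.$$

*Then the conclusions of Theorems 1 and 2 hold for the decoupled algorithm.* □

In particular, decoupling removes the Zeno solutions from the instances of Theorem 3 when $m$ is large.

**Remark 6** *These results count changes of the ideal sliding mode. They do not concern the switching by which a physical relay realizes a single mode. If the switch acts on a dithered input, the dither velocity adds to every $\xi_i$ and counts toward $\eta$. For fast dithers, the results therefore apply to the averaged model of Galarza-Jimenez et al. (2022), and not to the system before averaging.* □

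## 5. Analysis

Call $G_J^\top\Xi_J$, with $J=J(z)$, the *gain* at $x$. Sections 5.1–5.4 prove the following criterion. Section 5.5 deduces Theorems 1, 2, and 5 from it, and Sections 5.6–5.7 prove Theorem 3.

**Proposition 7** *Suppose Assumption 1 holds, and the gain is positive definite at each point of a compact set $K\subset U$. Then the conclusions of Theorem 1 hold. If the gain is also acyclic at each point of $K$, then the conclusion of Theorem 2 holds.* □

### 5.1. Finite-Time Feasibility and a Change of Time

We reduce (4) to systems of the form

$$\dot x=f(x)+\sum_{i=1}^mu_iX_i(x),\qquad u\ge0,\quad s(x)\ge0,\quad\langle u,s(x)\rangle=0, \tag{6}$$

with analytic $f,X_i,s$. Put $a:=L_fs$ and $R_{ij}:=L_{X_j}s_i$, so that $\dot s=a+Ru$. For (6), the active set is $J=\{i:s_i=0\}$, the gain is $R_J$, and $\mathcal N$ refers to the active set.

**Lemma 8** *If the gain is positive definite on $K$, then Theorem 1(a) holds. Hence a solution in $K$ consists of at most one infeasible phase followed by one feasible phase. After a change of time, each phase solves a fixed system (6) in a fixed compact set, with the same active sets and gains. The change of time is bi-Lipschitz, uniformly over solutions in $K$, and its inverse is determined by $u$.* □

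*Proof.* For each $J$, the set $\{x\in K:J(z)\supset J\}$ is compact. So one constant $\gamma$ serves for all gains on $K$. Let $X_i:=(-\xi_i,\Gamma)$ and $R:=G^\top\Xi$. By measurable selection, $\dot x=\sum_{i=0}^m\lambda_iX_i$, with convex weights supported in $\mathcal M(z)$. Write $\lambda=(\lambda_1,\dots,\lambda_m)$. For a.e. $t$ we have $\dot c_i=\dot{\bar c}$ for all $i\in\mathcal M(z)$, and therefore

$$(1-\lambda_0)\,\dot{\bar c}=-\langle\lambda,R\lambda\rangle-\lambda_0\langle G\lambda,\xi_0\rangle . \tag{7}$$

Where $\bar c>0$, we have $\lambda_0=0$ and $\dot{\bar c}\le-\gamma/m$. This proves (a).

In the infeasible phase, use the time $d\tau=\langle\lambda,R\lambda\rangle\,dt$ and add the state $\ell=\bar c$. We obtain (6) with drift $(0,-1)$, vector fields $(X_i,0)$, slacks $s_i=\ell-c_i$, and $u=\lambda/\langle\lambda,R\lambda\rangle$. Here $dt/d\tau=|u|_1$.

In the feasible phase, (7) gives $|\lambda|\le C\lambda_0$, so $\lambda_0$ is bounded away from zero. With $d\tau=\lambda_0\,dt$ we obtain (6) with $f=X_0$, $s=-c$, and $u=\lambda/\lambda_0$. Here $dt/d\tau=1+|u|_1$. ■

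From now on $t$ denotes the time of (6). For a.e. $t$ we have $\dot s_J=0$ and $\operatorname{supp}u\subset J$, where $J$ is the current active set. Hence

$$u_J=-R_J^{-1}a_J,\qquad|u|\le|a|/\gamma . \tag{8}$$

Thus $x$ determines $u$, solutions are uniformly Lipschitz, and $x$ solves an analytic differential equation while the active set is constant.

Our proofs use induction on $m$, through two ways of *eliminating* a constraint on an open interval.

- If $s_i>0$ throughout, then $u_i=0$ and we delete the index $i$. The new matrix $R$ is a principal submatrix of the old one.
- If $s_i\equiv0$, we solve $\dot s_i=0$ for $u_i$. This gives a system (6) with drift $f-(a_i/R_{ii})X_i$ and vector fields $X_j-(R_{ij}/R_{ii})X_i$, $j\ne i$. The new matrix is the Schur complement $\tilde R_{lj}=R_{lj}-R_{li}R_{ij}/R_{ii}$.

Neither operation changes $\mathcal N$.

**Lemma 9** *Principal submatrices and Schur complements of a positive definite matrix $R$ are positive definite. They are acyclic if $R$ is.* □

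*Proof.* The pivot graph of a principal submatrix is a subgraph of a pivot graph of $R$, and definiteness is clear. For the Schur complement, extend $\tilde w$ to $w$ so that $(Rw)_i=0$. Then $\langle\tilde w,\tilde R\tilde w\rangle=\langle w,Rw\rangle$.

Given $\tilde b$, extend it by a zero in position $i$ and add $\Lambda Re_i$ to obtain $b$. Extend each vertex $\tilde u^J$ of the graph of $(\tilde R,\tilde b)$ by the entry $\Lambda-\sum_{j\neq i}R_{ij}\tilde u^J_j/R_{ii}$. For large $\Lambda$ these entries are all positive, and the extension equals $u^{J\cup\{i\}}$. Thus edges are mapped to edges. ■

### 5.2. Nearly Constant Data

The following lemma shows that, when the data are nearly constant, the motion follows the edges of a pivot graph.

**Lemma 10** *Let $\bar R$ be positive definite and $b\ne0$. There is $\varepsilon>0$ with the following property. Let $s:I\to\mathbb R^m_{\ge0}$ be absolutely continuous, and suppose that a.e.*

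$$\dot s=r\,(\bar Rw-b+e),\qquad r>0,\quad w\ge0,\quad\langle w,s\rangle=0,\quad|e|\le\varepsilon .$$

*Let $J(t)$ be the active set, and let $\omega(t):=u^{J(t)}$ be the corresponding vertex for $(\bar R,b)$.*

*(i) For each $t_0\in I$ with $t_0<\sup I$, $\omega$ is constant on some interval $[t_0,t_0+\delta)$.*

*(ii) Suppose $\omega\equiv u$ on an open interval. If $u\ne0$, every $i\in\operatorname{supp}u$ is active throughout it. If $u=0$, every $i$ with $b_i\ne0$ is inactive throughout it.*

*(iii) If $\bar R$ is acyclic, then $I$ splits into at most $2^m$ intervals on which $\omega$ is constant.* □

*Proof.* Put $v:=\dot s/r$. For a.e. $t$ and every $J\supset J(t)$, we have $\langle w,v\rangle=0$, $\langle u^J,v^J\rangle=0$, and $\langle w,v^J\rangle\ge0$. Therefore

$$\langle u^J,v\rangle\le-\langle w-u^J,v-v^J\rangle\le-\gamma|w-u^J|^2+\varepsilon|w-u^J| . \tag{9}$$

For $J=J(t)$ the left side vanishes. Hence $|w-\omega|\le\varepsilon/\gamma$ a.e.

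(i) Let $J=J(t_0)$, so that $J(t)\subset J$ near $t_0$. The function $V(t):=\langle u^J,s(t)\rangle$ is nonnegative and vanishes at $t_0$. Where $V>0$, some index has $u_i^J>0$ and $w_i=0$. There $|w-u^J|\ge d$, where $d$ is the smallest positive entry of any vertex. Take $\varepsilon<\gamma d$. Then (9) gives $\dot V<0$ a.e. on $\{V>0\}$, so $V\equiv0$ just after $t_0$. Thus $\operatorname{supp}u^J\subset J(t)\subset J$, and (1) applies.

(ii) The first case holds because $\operatorname{supp}\omega(t)\subset J(t)$. In the second case $|v+b|\le\varepsilon(1+|\bar R|/\gamma)$. For small $\varepsilon$, the nonnegative function $s_i$ is therefore strictly monotone, and so it is positive on the open interval.

(iii) Number the vertices so that the numbers increase along edges. If $t'<t$ is close to $t$, then $\operatorname{supp}\omega(t')\subset J(t')\subset J(t)$. So either $\omega(t')=\omega(t)$, or there is an edge from $\omega(t')$ to $\omega(t)$.

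Given $t_1<t_2$, let $t^*$ be the supremum of the $t\le t_2$ such that the number of $\omega$ is at least that of $\omega(t_1)$ on $[t_1,t]$. By (i), $t^*>t_1$. The preceding observation gives the inequality at $t^*$ itself, and then (i) forces $t^*=t_2$. Thus the number of $\omega(t)$ is nondecreasing, and there are at most $2^m$ vertices. ■

We apply the lemma near a point $x_*$ with $s(x_*)=0$, taking $\bar R=R(x_*)$, $r=|a|$, and $w=u/|a|$. By (8), $w$ is bounded. The hypothesis therefore holds as soon as $x$ is close to $x_*$ and $a/|a|$ is close to $-b$.

### 5.3. Uniqueness

**Lemma 11** *Suppose the gain of (6) is positive definite at $x_*$. Then there is a set $J^+$ such that every solution starting at $x_*$ has active set $J^+$ on some interval $(0,\delta)$.* □

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Constraints inactive at $x_*$ can be deleted, so assume $s(x_*)=0$. Let $\bar x$ solve $\dot{\bar x}=f(\bar x)$ from $x_*$. By (8), every solution satisfies

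$$\Big|\frac{d}{dt}(x-\bar x)\Big|\le C|x-\bar x|+C|a(\bar x)|$$

for small $t$. If $a(\bar x)\equiv0$, then $x=\bar x$ and $J^+=[m]$.

Otherwise, by analyticity, $a(\bar x(t))=-t^pb+O(t^{p+1})$ for some $p\ge0$ and $b\ne0$. Gronwall's inequality gives $x-\bar x=O(t^{p+1})$, so $a(x(t))$ has the same expansion. Normalize $b$ to unit length. Then $a/|a|\to-b$ as $t\downarrow0$, with $b$ independent of the solution.

By Lemma 10(i), $\omega\equiv u^{[m]}$ for small $t$. By Lemma 10(ii), one and the same elimination is valid for all solutions from $x_*$, each on some interval $(0,\delta)$. Lemma 9 and the induction hypothesis finish the proof. ■

By (8), all solutions from $x_*$ initially solve the same analytic differential equation, so they initially coincide. Applying this at the last time up to which two solutions agree gives uniqueness. Lemma 8 transfers both conclusions to (4), which proves the first part of Proposition 7.

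### 5.4. Average Dwell Time

A *bad sequence at $x_*$* consists of solutions $x_k$ of (6) on open intervals $I_k$ such that

$$|I_k|\to0,\qquad x_k\to x_*\ \text{uniformly},\qquad\mathcal N(x_k,I_k)\to\infty .$$

Infinite values of $\mathcal N$ are allowed. A *refinement* is a bad sequence obtained by passing to a subsequence and to subintervals. Since $\mathcal N$ is subadditive, we can cut each $I_k$ into a bounded, or sufficiently slowly growing, number of pieces and retain one of them as a refinement.

A vector function is *aligned* along the sequence if it never vanishes and its direction converges uniformly to a constant unit vector. The use of Lie derivatives and the Noetherian property in the next proof follows Sussmann (1982).

**Lemma 12** *Suppose $s(x_*)=0$ and $R(x_*)$ is positive definite. Every bad sequence at $x_*$ has a refinement along which $a$ either vanishes identically or is aligned.* □

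*Proof.* Let $a_j:=L_f^ja$ and $Y_j:=(a_0,\dots,a_j)$. The ring of analytic germs at $x_*$ is Noetherian. Hence $|a_{p+1}|\le C|Y_p|$ near $x_*$ for some $p$. By (8), along solutions,

$$\dot a_j=a_{j+1}+O(|a_0|),\qquad0\le j\le p. \tag{10}$$

In particular $|\dot Y_p|\le C|Y_p|$. As $|I_k|\to0$, there is a subsequence along which $Y_p$ either vanishes identically or is aligned. In the first case we are done. It remains to show that, if $Y_{j+1}$ is aligned, then $Y_j$ is aligned along a refinement.

Let $(\bar Y,\bar a)$ be the limiting direction of $Y_{j+1}=(Y_j,a_{j+1})$. If $\bar Y\ne0$, then $Y_j$ is aligned. Otherwise $|Y_j|=o(|a_{j+1}|)$, and (10) gives

$$\dot Y_j=|a_{j+1}|\,(e+o(1)),\qquad e:=(0,\dots,0,\bar a),\quad|e|=1 .$$

So $y:=\langle e,Y_j\rangle$ is strictly increasing, and $Y_j=ye+\psi(y)$, where $\psi\perp e$ has Lipschitz constant $\delta_k\to0$. Let $y_0$ be the point nearest to zero in the closure of the range of $y$, and put $\psi_0:=\psi(y_0)$. Then

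$$|Y_j-(ye+\psi_0)|\le\delta_k|y-y_0|\le\delta_k|y|\le\delta_k|ye+\psi_0| .$$

If $\psi_0=0$, cut $I_k$ at the zero of $y$, if there is one. If $\psi_0\ne0$, the direction of $ye+\psi_0$ moves monotonically along half of a great circle. We then cut $I_k$ into at most $n_k$ pieces on which this direction varies by at most $\pi/n_k$, with $n_k\to\infty$ slowly. In both cases, retain a piece with the largest $\mathcal N$ and pass to a subsequence. Then $Y_j$ is aligned. ■

**Lemma 13** *If the gain of (6) at $x_*$ is positive definite and acyclic, there is no bad sequence at $x_*$.* □

*Proof.* We use induction on $m$, and may again assume $s(x_*)=0$. Suppose a bad sequence exists, and refine it by Lemma 12. If $a\equiv0$, then $u=0$ and $s$ is constant. This gives $\mathcal N=1$, a contradiction.

Otherwise $a/|a|\to-b$ uniformly. By Lemma 10(iii), we can refine so that $\omega$ is one constant vertex on all the intervals. By Lemma 10(ii), one fixed constraint can then be eliminated. By Lemma 9, the reduced system satisfies the hypothesis with $m-1$ constraints. It has a bad sequence, a contradiction. ■

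To finish the proof of Proposition 7, suppose that $\mathcal N$ is unbounded over solutions of (6) in the compact set of Lemma 8, on intervals of length at most one. Choose solutions with $\mathcal N\ge k^2$, and cut their intervals into $k$ equal parts. The uniform Lipschitz bound and compactness then produce a bad sequence, contradicting Lemma 13. So $\mathcal N$ is uniformly bounded on unit intervals. Subadditivity and Lemma 8 give the bound $N_0(1+T)$ for (4).

### 5.5. Acyclicity of the Gain

The next lemma is a form of the relation between sectors and cyclic monotonicity of Asplund (1970).

**Lemma 14** *Let $G,\Xi$ have $m$ columns, and suppose $|\Xi-G|\le\eta\,\sigma_{\min}(G)$ with $\sigma_{\min}(G)>0$ and $\eta<1$. Then $R=G^\top\Xi$ is positive definite. If $\eta<\underline\eta_m$, it is acyclic.* □

*Proof.* We have $|(\Xi-G)w|\le\eta|Gw|$, so $\langle w,Rw\rangle\ge(1-\eta)|Gw|^2$.

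Consider a cycle of $N$ distinct vertices $u_1,\dots,u_N$. Distinct vertices have distinct supports, by (1). Also by (1), no edge leaves $u^{[m]}$, and a vertex whose support has at least $m-1$ elements can lead only to $u^{[m]}$. No edge enters $0$: if $u^J=0$, then $u^{J'}=0$ for all $J'\subset J$. Hence every support on the cycle has between $1$ and $m-2$ elements. So there is no cycle for $m\le2$, and $N\le2^m-m-2$ otherwise.

Each edge satisfies $\langle Ru_{l+1}-b,\,u_{l+1}-u_l\rangle\le0$. Let $\bar u$ be the mean of the $u_l$, and put $p_l:=G(u_l-\bar u)$ and $D:=\sum_l|p_{l+1}-p_l|^2>0$. Summing around the cycle gives

$$0\ge\sum_l\langle\Xi(u_{l+1}-\bar u),\,p_{l+1}-p_l\rangle\ge\frac D2-\eta\Big(D\sum_l|p_l|^2\Big)^{1/2}.$$

The discrete Wirtinger inequality (Fan et al., 1955) states that $D\ge4\sin^2(\pi/N)\sum_l|p_l|^2$ for an $N$-periodic sequence with zero mean. Therefore $\eta\ge\sin(\pi/N)\ge\underline\eta_m$. ■

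Since $\underline\eta_m$ is nonincreasing in $m$, Proposition 7 and Lemma 14 prove **Theorems 1 and 2**.

For the decoupled algorithm we use a linear potential, as in the pivoting theory of Pang and Chandrasekaran (1985).

**Lemma 15** *If $R=I+E$ is positive definite and every column of $E$ has $\ell_1$ norm below $1/2$, then $R$ is acyclic.* □

*Proof.* Consider an edge from $u$ to $u^J$, and put $d:=u^J-u$. If $d_i<0$, then $u_i>0$, so $i\in J$ and $(Ru-b)_i=0\le v_i^J$. Hence $(Rd)_i\ge0$ and $|d_i|\le|(Ed)_i|$. The negative entries of $d$ thus have total size at most $|Ed|_1<|d|_1/2$. So $\sum_iu_i$ strictly increases along edges. ■

Under the hypothesis of **Theorem 5**, $Q$ is analytic near $K$. The gains of the decoupled algorithm are principal submatrices of

$$G^\top Q\,\Xi=I+E,\qquad E=-(\Xi-G)^\top\Xi(\Xi^\top\Xi)^{-1}.$$

We have $|E|\le|\Xi-G|/\sigma_{\min}(\Xi)<1/(2\sqrt m)$. Lemma 15 and Proposition 7 now prove the theorem.

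### 5.6. Self-Similar Spirals

The following lemma constructs a Zeno solution from sign conditions alone.

**Lemma 16** *Let $R$ be positive definite and $b\in\mathbb R^m$. Let $(J_l,u_l)_{l\in\mathbb Z}$ be $N$-periodic, with $\bigcup_lJ_l=[m]$. Suppose that, for every $l$:*

*(i) $u_l\ge0$ is supported in $J_l$, and $v_l:=Ru_l-b$ vanishes on $J_l$;*

*(ii) $J_{l-1}\setminus J_l$ is a single index $i_l$, and $i_l\notin J_{l+1}$;*

*(iii) $v_{l,i_l}>0$, and $v_{l,i}<0$ for every other $i\notin J_l$.*

*Then, for every invertible $G$, algorithm (4) for problem (5) with $\Xi=G^{-\top}R$ and $q=-G^{-\top}b$ has a feasible Zeno solution.* □

*Proof.* We first construct a solution of $\dot s=Ru-b$ that uses $u_l$ during a stage of length $\tau_l$. Let $l+n_l$ be the first stage after $l$ whose set contains $i_l$. By (ii), $n_l\ge2$. The slack $s_{i_l}$ leaves zero at the start of stage $l$. It returns to zero at the start of stage $l+n_l$ precisely when

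$$\tau_l=\sum_{p=1}^{n_l-1}\alpha_{l,p}\,\tau_{l+p},\qquad\alpha_{l,p}:=-\frac{v_{l+p,i_l}}{v_{l,i_l}}>0 . \tag{11}$$

Seek $\tau_l=\mu^lt_l$ with $(t_l)$ periodic. Then (11) becomes $t=P(\mu)t$ for a nonnegative $N\times N$ matrix $P(\mu)$. This matrix is irreducible, because each $\alpha_{l,1}$ is positive. Its Perron root is continuous in $\mu$ and lies between its smallest and largest row sums. The root thus tends to $0$ as $\mu\to0$ and to $\infty$ as $\mu\to\infty$. For some $\mu>0$ it equals $1$, and the Perron vector gives positive durations satisfying (11).

Set $s_i=0$ during the stages with $i\in J_l$, and integrate $\dot s_i=v_{l,i}$ across the other stages. On each excursion, $s_i$ rises during one stage and then falls to zero. So $s$ is continuous and nonnegative, and its active set in the interior of stage $l$ is $J_l$. One period multiplies $s$ by $\mu^N$.

By (ii) and (iii), $v_l$ has a negative entry, so $u_l\ne u^{[m]}$. Inequality (9), with $J=[m]$ and $\varepsilon=0$, shows that the nonnegative function $\langle u^{[m]},s\rangle$ is strictly decreasing. Hence $\mu<1$. The stages $l\ge0$ therefore have finite total length, and $s\to0$ at their end.

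Start the clock at stage $0$, and put $z(\tau):=-e^{-\tau}G^{-\top}s(e^\tau-1)$. Then $G^\top z\le0$, with the same sequence of active sets, and $dz/d\tau=-(z+q)-\Xi u$. In the time $dt=(1+|u|_1)\,d\tau$, this is a Zeno solution of (4). ■

### 5.7. A Well-Conditioned Counter

We now prove **Theorem 3**. The construction uses repeated folding, an idea familiar from Klee and Minty (1972) and Ben-Tal and Nemirovski (2001). Here the folds must come from a uniformly positive definite quadratic form, and they must satisfy the sign conditions of Lemma 16.

Fix $\beta:=\varrho/\sqrt2$ and $g:=(1-\beta^2)/2\in(0,1/4)$. Let $m=2k+4$ with $k$ large. All implied constants depend only on $\beta$.

**Step 1: the folds.** For $1\le j\le k$, define

$$d_j:=\beta d_{j-1}+\beta^{k-j},\quad d_0:=0,\qquad\bar\delta_j:=\beta^{k-j}/g-d_j .$$

Summing the geometric series gives $d_j<\beta^{k-j}/(2g)<\bar\delta_j$. Choose $\delta_j$ with

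$$\max\{\beta^{k-j}/(2g),\ \bar\delta_j-\beta^{2k}\}<\delta_j<\bar\delta_j .$$

Put $L_0:=0$, $h_j:=\delta_j+\beta L_{j-1}$, and $L_j:=\delta_j+2\beta L_{j-1}$. For a sign pattern $\sigma\in\{\pm1\}^{k+2}$, define $\hat y_0:=0$ and

$$\hat p_j:=h_j+\beta\hat y_{j-1},\qquad\hat y_j:=\sigma_j\hat p_j\qquad(1\le j\le k).$$

By induction, $\hat p_j\ge\delta_j$, and $\hat y_j$ takes $2^j$ distinct values with extremes $\pm L_j$. Each gap between consecutive values has the form $2\delta_i\beta^{j-i}$ with $i\le j$, and so exceeds $4\beta^{2k}$. Consequently,

$$\hat p_j=\delta_j\quad\text{or}\quad\hat p_j>\bar\delta_j,\qquad\text{and}\qquad L_k\ge(2\beta^2)^{k-1}/(2g). \tag{12}$$

Let $\pi_j:=\sigma_{j+1}\cdots\sigma_{k+2}$ for $0\le j\le k$, and let $w:=(\pi_k\hat y_k+d_k)/2$. The smallest value of $w$ is $w_-:=(d_k-L_k)/2$, and the largest is $d_k-w_-$. The number $\bar w:=w_-+\beta^{2k}$ lies strictly between the two smallest values. Define

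$$\Phi(h,w):=(1-g)(1-w/h)-(g+h^{-2})(h+w).$$

For large $k$ we have $\bar w<0$. The function $\Phi(\cdot,\bar w)$ is positive at $-\bar w$ and negative at $-\bar w+2/g$. Choose a root $h$ between these points, and set $\vartheta:=1/h$. By (12),

$$\vartheta=O\big((2\beta^2)^{-k}\big)=O(\varrho^{-m}). \tag{13}$$

The equation $\Phi(h,\bar w)=0$ now shows that $h+\bar w\to2(1-g)/g$ as $k\to\infty$. Since $d_k<1/(2g)$ and $3/(2g)-2>4$, for large $k$ every pattern satisfies

$$h+w>0,\qquad h-w\ge h+\bar w-\beta^{2k}-d_k>4 . \tag{14}$$

**Step 2: the matrix.** Index the coordinates of $u\in\mathbb R^m$ as $u_j^\pm$, $1\le j\le k+2$. Put $p_j:=u_j^++u_j^-$, $y_j:=u_j^+-u_j^-$, and $y_0:=0$. Define the residuals

$$r_j:=p_j-\beta y_{j-1}-h_j\quad(j\le k),\qquad r_{k+1}:=p_{k+1}-\tfrac12y_k-h,\qquad r_{k+2}:=p_{k+2}+\tfrac12y_k-h,$$

and the quadratic function

$$W(u):=\frac12\sum_{j=1}^{k+2}\big(r_j^2+g\,y_j^2-g\,p_j^2\big).$$

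The quadratic part of $2W$ is a sum of forms in disjoint groups of variables:

- $(1-g)p_1^2$, $\ gy_{k+1}^2$, and $gy_{k+2}^2$;
- $(p_j-\beta y_{j-1})^2+g(y_{j-1}^2-p_j^2)$ for $2\le j\le k$, whose matrix has positive diagonal and determinant $g^2$;
- one form in $(p_{k+1},p_{k+2},y_k)$, whose minimum over the first two variables is $\frac{g(1-2g)}{2(1-g)}y_k^2$.

All these forms are positive definite and independent of $k$. The change of variables from $u$ to $(p,y)$ is $\sqrt2$ times an orthogonal map. So the Hessian $S$ of $W$ in $u$ has its spectrum in a fixed compact subset of $(0,\infty)$.

Let $A_j:=\partial W/\partial p_j=r_j-gp_j$ and $B_j:=\partial W/\partial y_j$. Define $R$ and $b$ through the affine map $v=Ru-b$ given by

$$v_j^\pm:=A_j\pm(B_j+F_j),$$

where $F_j:=0$ for $j<k$, and

$$F_k:=-\tfrac12\vartheta^2(p_{k+1}-p_{k+2}),\qquad F_{k+1}:=-\vartheta y_{k+2},\qquad F_{k+2}:=\vartheta y_{k+1}.$$

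With $F=0$ this map would be $\nabla W$. Hence $|R-S|=O(\vartheta)$, and $R$ is positive definite for large $k$.

**Step 3: the signs.** For a pattern $\sigma$, let $J_\sigma:=\{(j,\sigma_j):1\le j\le k+2\}$. Let $u$ be the unique vector supported in $J_\sigma$ for which $v$ vanishes on $J_\sigma$. Then $y_j=\sigma_jp_j$, and the two remaining entries at level $j$ are

$$u_j^{\sigma_j}=p_j,\qquad v_j^{-\sigma_j}=2A_j . \tag{15}$$

In the equations $A_j+\sigma_j(B_j+F_j)=0$, the terms containing $g$ cancel. What remains is

$$r_{k+1}=\vartheta\pi_kp_{k+2},\qquad r_{k+2}=-\vartheta\pi_kp_{k+1},$$

$$r_k=\tfrac12\sigma_k\big(r_{k+1}-r_{k+2}+\vartheta^2(p_{k+1}-p_{k+2})\big),\qquad r_j=\sigma_j\beta r_{j+1}\quad(j<k).$$

Since $p_{k+1}+p_{k+2}=2h+r_{k+1}+r_{k+2}$, the first line gives

$$r_{k+1}-r_{k+2}=2\pi_k-\vartheta^2(p_{k+1}-p_{k+2}).$$

Thus $r_j=\pi_{j-1}\beta^{k-j}$ for $j\le k$. Induction on $j$ then yields

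$$p_j=\hat p_j+\pi_{j-1}d_j,\qquad y_j=\hat y_j+\pi_jd_j,\qquad A_j=g(\pi_{j-1}\bar\delta_j-\hat p_j).$$

We have $p_j\ge\delta_j-d_j>0$. By (12),

$$\text{for }j\le k:\qquad A_j>0\ \text{ if }\ \pi_{j-1}\hat p_j=\delta_j,\qquad A_j<0\ \text{ otherwise.} \tag{16}$$

Call level $k+1$ *rising* ($\uparrow$) and level $k+2$ *falling* ($\downarrow$) if $\pi_k=1$. Exchange these names if $\pi_k=-1$. Since $\pi_ky_k/2=w$, the top equations read $p_\uparrow=h+w+\vartheta p_\downarrow$ and $p_\downarrow=h-w-\vartheta p_\uparrow$. Hence

$$(1+\vartheta^2)p_\uparrow=h+w+\vartheta(h-w),\qquad(1+\vartheta^2)p_\downarrow=h-w-\vartheta(h+w).$$

Both are positive by (14), because $\vartheta(h+w)=2-\vartheta(h-w)<2$. It follows that $A_\downarrow=-\vartheta p_\uparrow-gp_\downarrow<0$. Also

$$(1+\vartheta^2)A_\uparrow=(1+\vartheta^2)(\vartheta p_\downarrow-gp_\uparrow)=\Phi(h,w).$$

The right side is strictly decreasing in $w$ and vanishes at $\bar w$. Therefore

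$$A_\uparrow>0\ \text{ if }\ \pi_k\hat y_k=-L_k,\qquad A_\uparrow<0\ \text{ otherwise.} \tag{17}$$

**Step 4: the cycle.** Order all $2^{k+2}$ patterns cyclically as follows. The pair $(\sigma_{k+1},\sigma_{k+2})$ runs through $(+,+)$, $(+,-)$, $(-,-)$, $(-,+)$. For each pair, list the patterns by increasing $\pi_k\hat y_k$.

We have $\pi_j\hat y_j=\pi_{j-1}\hat p_j=\pi_{j-1}h_j+\beta\pi_{j-1}\hat y_{j-1}$ and $\hat p_j>0$. By descending induction on $j$, the patterns sharing $\sigma_{j+1},\dots,\sigma_{k+2}$ form a consecutive block, listed by increasing $\pi_{j-1}\hat p_j$. Within this block $\sigma_j$ changes exactly once, when $\pi_{j-1}\hat p_j$ passes from $-\delta_j$ to $\delta_j$. The lower signs do not change at that step, because $\hat p_j=\delta_j$ determines them.

When the top pair changes, $\pi_k$ changes sign and $\pi_k\hat y_k$ passes from $L_k$ to $-L_k$. So the lower signs are again unchanged. The level that changes is the rising level of the new pair.

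Thus each pattern is entered by changing a single sign. By (16) and (17), the changed level is the only one with $A_j>0$, and all other levels have $A_j<0$. No level changes twice in succession, since the patterns are distinct. In view of (15), all hypotheses of Lemma 16 hold.

Take $G:=S^{1/2}$ and $\Xi:=G^{-1}R$. The condition number of $G$ is bounded, and $|\Xi-G|\le|G^{-1}||R-S|=O(\varrho^{-m})$ by (13). This proves Theorem 3 for even $m$. For odd $m$, append a diagonal entry $1$ to $G$ and $\Xi$, append an entry $1$ to $q$, and keep the new coordinate at $-1$. ■

**Remark 17** *The sign conditions just verified are strict. A Zeno solution therefore still exists after any sufficiently small change of the constant estimates $\Xi$. We do not claim that the initial states of these solutions form an open set.* □

## 6. Illustrative Examples

Both examples are solved in closed form.

**Example 1.** Let $m=n=1$, $c_1(z)=z$, $\xi_0=1$, and $\xi_1=1-\eta$. If $\eta=1$, an infeasible state never moves. If $\eta>1$, both $z(t)=-t$ and $z(t)=(\eta-1)t$ solve (4) from the origin, so uniqueness and safety both fail. The bound in Theorem 1 is therefore sharp.

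**Example 2.** This spiral is of the type studied by Bernard and El Kharroubi (1991). Let $m=3$, $b=(1,1,1)$, and $Re_j=e_j+\alpha e_{j+1}$, with indices modulo $3$ and $1<\alpha<2$. The symmetric part of $R$ has smallest eigenvalue $1-\alpha/2>0$. For $J=\{j\}$ and $u=e_j$,

$$Ru-b=(\alpha-1)e_{j+1}-e_{j-1}.$$

Lemma 16 applies to the cycle $\{3\},\{2\},\{1\}$. Starting from $s=(0,0,1)$, the slack visits $(0,\alpha-1,0)$, then $((\alpha-1)^2,0,0)$, and so on. It reaches the origin after infinitely many stages, of total length $1/(2-\alpha)$.

Take the orthogonal constraints $G=\sqrt2\,I$, so that $\Xi=R/\sqrt2$. Then

$$\eta\le\frac{|R-2I|}{2}=\frac{\sqrt{1+\alpha+\alpha^2}}{2}\ \longrightarrow\ \frac{\sqrt3}{2}\qquad\text{as }\alpha\downarrow1 .$$

Since $\underline\eta_3=\sqrt3/2$, the bound in Theorem 2 is sharp for three constraints.

## 7. Conclusions

We studied ideal sliding on several analytic constraints with independent active gradients, when the controller moves along estimates of those gradients. Safety and uniqueness need only a relative error below one. Excluding Zeno behavior needs, in the worst case, an error exponentially small in the number of constraints, even for well-conditioned quadratic programs. When all the gradients are independent, decoupling raises this tolerance to order $m^{-1/2}$. The exact exponential rate of $\eta_m^*$, whose base lies between $\sqrt2$ and $2$, remains open, as does the best tolerance of the decoupled algorithm.
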